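# EXACT TEXAS HOLD 'EM RECOVERY OF SPARSE ENSEMBLES FROM FEW COMMUNITY MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributed compressive sensing with $J$ sensors, each observing a common $K$-sparse component plus its own $k$-sparse innovation, $k\le K$, in a known orthonormal basis of $\mathbb R^N$. Let $L(q)=q\log(eN/q)$. The Texas Hold 'Em algorithm of Schnelle et al. shares $\mathcal O(L(K))$ measurements per sensor and has error $\mathcal O(\kappa/\sqrt J)$ for orthogonal innovations of norm $\kappa$. Using convex decoding and random matrices adapted to the basis, we recover any fixed noiseless ensemble exactly with high probability, without orthogonality. Each sensor shares $\mathcal O(1+L(K)/J)$ measurements and holds $\mathcal O(L(k))$. Sharing $\mathcal O(k+L(K)/J)$ gives exact recovery of all ensembles simultaneously. Both guarantees are stable. For $K\le N/2$, both sharing rates are optimal up to constants among equally stable one-round linear schemes, unless every sensor takes on the order of $L(K)$ measurements itself.

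***Index Terms***— Compressive sensing, sensor networks, joint sparsity, hashing

## 1. INTRODUCTION

Compressive sensing (CS) recovers a $K$-sparse vector in $\mathbb R^N$ from on the order of $L(K)=K\log(eN/K)$ linear measurements. When many sensors observe related signals, *distributed compressive sensing* (DCS) seeks to spread this cost over the network [2]. We consider $J$ signals that consist of a common $K$-sparse component and individual $k$-sparse innovations, with $k\le K$.

The Texas Hold 'Em algorithm [1] treats this model in one round. Each sensor shares its *community* measurements and keeps its *hold* measurements. An estimate of the common component is formed from the former and broadcast, and each sensor finishes the recovery locally. Theorem 3.1 of [1] bounds the error by $\mathcal O(\kappa/\sqrt J)$ for pairwise orthogonal innovations of norm $\kappa$, using $\mathcal O(L(K))$ community measurements per sensor. Up to a constant, that is enough for a sensor to decode alone. Other guarantees [3–8] need fewer measurements, but a sensor that helps to determine the common component still contributes at least as many measurements as its innovation has nonzeros.

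In this paper, we remove that requirement and determine, up to constants, how much must be shared. The table lists orders of magnitude for noiseless sparse ensembles. Every guarantee holds with high probability.

| Result | Shared per sensor | Held per sensor | Guarantee |
|---|---|---|---|
| [1] | $L(K)$ | none needed | error $\kappa/\sqrt J$, orthogonal innovations of norm $\kappa$ |
| Theorem 3.1 | $1+L(K)/J$ | $L(k)$ | exact, any fixed ensemble |
| Theorem 3.2 | $k+L(K)/J$ | $L(k)$ | exact, all ensembles at once |
| Theorem 3.5 | $L(k)+L(K)/J$ | $L(k)$ | exact, all ensembles at once, Gaussian matrices |

Theorems 3.1 and 3.2 use matrices adapted to the sparsity basis, and they extend to compressible signals and noise. In a large enough network, Theorem 3.1 needs at most one scalar from each sensor, whatever the sparsity of its innovation. Theorem 4.1 matches both sharing rates for stable one-round linear schemes, when $K\le N/2$ and some sensor takes too few measurements to decode alone. Our constants are absolute but very large.

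Section 2 collects background. Section 3 presents the algorithm and its guarantees, Section 4 proves the lower bounds, and Section 5 discusses extensions and limitations.

## 2. BACKGROUND

### 2.1. Compressive sensing (CS)

Let $x^{[q]}$ keep the $q$ entries of $x$ of largest magnitude, and put
$$\sigma_q(x)_p=\|x-x^{[q]}\|_p,\qquad \|x\|_{(q)}=\|x\|_2+\|x\|_1/\sqrt q .$$
A sparsity level above $N$ imposes no constraint. The function $L$ increases on $[1,N]$, and $L(\min(aq,N))\le aL(q)$ for $a\ge1$. The letters $C,c$ denote positive absolute constants. In a hypothesis, $C$ is sufficiently large.

If $x$ is cut into blocks $x^{(0)}=x^{[q]},x^{(1)},\dots$ of $q$ entries in order of decreasing magnitude, then
$$\sum_{i\ge1}\|x^{(i)}\|_2\le\|x\|_1/\sqrt q. \tag{1}$$
Splitting along the support of $x^{[q]}$ gives, for every $h$,
$$\|x+h\|_1-\|x\|_1\ge\|h\|_1-2\sqrt q\|h\|_2-2\sigma_q(x)_1. \tag{2}$$

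The following known guarantee requires no knowledge of the noise level (see [10]). We include its short proof.

**Lemma 2.1.** *Let $G$ be an $M\times N$ standard Gaussian matrix with $M\ge CL(\min(q,N))$. With probability at least $1-e^{-cM}$, for all $x,\zeta$ and $y=Gx+\zeta$, every*
$$\hat x\in\arg\min_u\ \|u\|_1/\sqrt q+8\|y-Gu\|_2/\sqrt M \tag{3}$$
*satisfies $\|\hat x-x\|_{(q)}\le4\sigma_q(x)_1/\sqrt q+32\|\zeta\|_2/\sqrt M$.*

*Proof.* With the stated probability, $\frac12\|u\|_2\le\|Gu\|_2/\sqrt M\le\frac32\|u\|_2$ for all $1024q$-sparse $u$ [11]. By (1), every $d$ then obeys $\|d\|_2\le2\|Gd\|_2/\sqrt M+\|d\|_1/(8\sqrt q)$. For $d=\hat x-x$, optimality and (2) give
$$\frac{\|d\|_1}{\sqrt q}-2\|d\|_2+\frac{8\|Gd\|_2}{\sqrt M}\le\frac{2\sigma_q(x)_1}{\sqrt q}+\frac{16\|\zeta\|_2}{\sqrt M}.$$
The left side is at least $\frac12\|d\|_{(q)}$. □

We also use the known lower bound for stable recovery [12, 13]; see [14, Sec. 1].

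**Fact 2.2.** *Let $p\in\{1,2\}$ and $q\le N/2$. Suppose that a possibly random $M\times N$ matrix and a decoder achieve $\|\hat x-x\|_p\le C_*\sigma_q(x)_p$ with probability at least $3/4$ for each fixed $x$. Then $M\ge c_*L(q)$, where $c_*>0$ depends only on $C_*$.*

Finally, suppose that changing the $i$th of the independent inputs of $f$ changes $f$ by at most $c_i$. McDiarmid's inequality bounds the probability of a deviation $\delta$ from the mean, in either given direction, by $\exp(-2\delta^2/\sum c_i^2)$. This inequality, Gaussian concentration, symmetrization and contraction can all be found in [21].

### 2.2. Distributed compressive sensing (DCS)

Fix $1\le k\le K\le N$. An *ensemble* consists of signals
$$x_j=z_c+z_j,\qquad j=1,\dots,J.$$
It is *sparse* if $\|z_c\|_0\le K$ and $\|z_j\|_0\le k$ for all $j$, which is the model JSM-1 of [2]. We work in the coordinates of the orthonormal sparsity basis $\Psi$, so a matrix $A$ below is implemented as $A\Psi^T$. The supports of the innovations may overlap arbitrarily.

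In a *one-round linear scheme*, sensor $j$ takes $M_j^c$ community measurements and $M_j^h$ hold measurements. These are linear in $x_j$, with matrices chosen independently of the ensemble. The estimate $\hat x_j$ may depend on the matrices, on all community measurements, and on the hold measurements of sensor $j$.

Duarte et al. [3] give measurement counts for a noiseless enumerative decoder that receives all measurements. Valsesia et al. [4] use one signal as side information. Richards et al. [5] analyze convex programs in which a root sensor takes enough measurements to decode alone.

The closest measurement count is due to Asiaee et al. [6], who use $\mathcal O(k\log N)$ samples per sensor and $\mathcal O(K\log N)$ in total. Their estimator is centralized, is given the $\ell_1$ norms of the true components, and assumes a geometric incoherence condition. Pal et al. [7] treat a low-rank common part iteratively, assuming limited overlap of the innovations. Li and Li [8] pool a shared vector by pairwise fusion, again with more than $k$ samples per task.

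## 3. THE HASHED HOLD 'EM ALGORITHM

### 3.1. Hashed Community

Set $\epsilon=10^{-9}$, $s=4k/\epsilon$ and $B=16s$. The community matrix $A$ has $m=BD$ rows $a_r$, arranged in $D$ *layers* of $B$ rows. In each layer, each column has one nonzero entry $\pm\sqrt B$. All positions and signs are uniform and independent. This is a Count-Sketch matrix [15] whose width is tied to $k$ instead of $K$.

The rows are dealt to the sensors, with $M_i^c$ going to sensor $i$. The counts are any nonnegative integers with sum $m$. We consider two deals:

- The *shuffled deal* is uniformly random subject to these counts.
- In a *layered deal*, each $M_i^c$ is a multiple of $B$, and each layer goes whole to one sensor.

The sensor $j(r)$ that receives row $r$ shares
$$b_r=\langle a_r,x_{j(r)}\rangle+\zeta^c_r ,$$
where $\zeta^c$ is measurement error. We call $b\in\mathbb R^m$ the *board*. Sensor $j$ holds $y_j^h=Gx_j+\zeta_j^h$, where $G$ is one $M_h\times N$ standard Gaussian matrix, independent of $A$ and the deal.

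**Algorithm 1** Texas Hold 'Em – Hashed Community

1. From the board, compute a minimizer $\hat u$ of $F(u)=\frac1m\|b-Au\|_1+\frac1{24\sqrt K}\|u\|_1$.
2. Broadcast $\hat z=\hat u^{[2K+s]}$.
3. At sensor $j$, solve (3) with $y=y_j^h-G\hat z$ and $q=k+s$ to obtain $\hat d_j$. Output $\hat x_j=\hat z+\hat d_j$.

The board is a sum of $J$ zero-padded vectors, so it can be aggregated within the network like the average in [1]. The broadcast has $\mathcal O(K)$ nonzeros. Decoding takes one linear program, followed by one convex program per sensor.

### 3.2. Performance bounds

A row of $A$ meets a given $k$-sparse innovation with probability at most $k/B$. Most entries of the board are therefore exact measurements of $z_c$, and the rest are outliers. Regression in $\ell_1$ is a standard remedy for outliers [16–18], but here it cannot return $z_c$. Each column of $A$ occupies only a $1/B$ fraction of the rows, so the outliers can erase entire coordinates.

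We show that the damage is confined to $s=\mathcal O(k)$ coordinates, which each sensor can treat as part of its innovation. Giving up a few coordinates in order to tolerate many errors is an idea from noise-resilient group testing [19].

Write
$$\alpha_i=\frac{M_i^c}{m},\qquad \nu=\frac{\sigma_{\lfloor\epsilon m/2\rfloor}(\zeta^c)_1}{m},\qquad \nu_j=\frac{\|\zeta_j^h\|_2}{\sqrt{M_h}} .$$
Thus $\nu$ ignores the $\lfloor\epsilon m/2\rfloor$ largest community errors. In the next two theorems, *high probability* means probability at least $1-e^{-cm}-e^{-cM_h}$.

**Theorem 3.1.** *Let $m\ge CL(K)$ and $M_h\ge CL(k)$, and use the shuffled deal. Fix an ensemble, and let the errors be independent of $G$.*

*(a) If the ensemble is sparse and $\nu=\nu_1=\dots=\nu_J=0$, then with high probability $\hat x_j=x_j$ for all $j$.*

*(b) For an arbitrary ensemble and each fixed $j$, with high probability*
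$$\|\hat x_j-x_j\|_2\le C\Big(\sigma_K(z_c)_2+\sigma_k(z_j)_2+\sum_i\alpha_i\sigma_k(z_i)_2+\nu+\nu_j\Big). \tag{4}$$

**Theorem 3.2.** *Let $m\ge CL(K)$ and $M_h\ge CL(k)$, and use a layered deal. With high probability, simultaneously for all ensembles, all errors and all $j$,*
$$\|\hat x_j-x_j\|_1\le C\Big(\sigma_K(z_c)_1+\sigma_k(z_j)_1+\sqrt{\tfrac Kk}\sum_i\alpha_i\sigma_k(z_i)_1+\sqrt K\,\nu+\sqrt k\,\nu_j\Big). \tag{5}$$
*In particular, every noiseless sparse ensemble is recovered exactly.*

Since $B\le CL(K)$, we may take $m=\mathcal O(L(K))$, independently of $J$. Dealing rows or layers as evenly as possible gives the rates in Section 1. Both theorems rest on the following proposition, which we prove in Section 3.3.

**Proposition 3.3.** *If $m\ge CL(K)$, then with probability at least $1-e^{-cm}$ the following holds for all $z$ and $w$. On input $b=Az+w$, Steps 1 and 2 return $\hat z=z+v+t$, where $\|v\|_0\le s$ and*
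$$\|t\|_{(K)}\le C\Big(\frac{\sigma_K(z)_1}{\sqrt K}+\frac{\sigma_{\lfloor\epsilon m\rfloor}(w)_1}{m}\Big).$$

We also need a concentration bound. For $\omega\in[-1,1]^m$ with average entry $\bar\omega$, let
$$f_\omega(t)=\frac1m\sum_r\omega_r|(At)_r|,\qquad \mu(t)=\mathbb E|\langle a_1,t\rangle|\le\|t\|_2 .$$
Redrawing the entry of column $n$ in one layer changes $f_\omega(t)$ by at most $2\sqrt B|t_n|/m$. The squares of these bounds sum to $4\|t\|_2^2/m$. Hence, for fixed $\omega$ and $t$,
$$\mathbb P\big(|f_\omega(t)-\bar\omega\mu(t)|>\theta\|t\|_2\big)\le2e^{-\theta^2m/2}. \tag{6}$$

*Proof of Theorem 3.1.* Let $\rho_c=z_c-z_c^{[K]}$, $\rho_i=z_i-z_i^{[k]}$ and $\beta=k/B=\epsilon/64$. At most $m$ sensors receive rows. By (6), except with probability $2(m+1)e^{-m/2}$, we have $\frac1m\|A\rho\|_1\le2\|\rho\|_2$ for $\rho=\rho_c$ and for the vectors $\rho_i$ of these sensors. Fix such an $A$ that also satisfies Proposition 3.3.

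Call row $r$ *bad* for sensor $i$ if it meets the support of $z_i^{[k]}$, or if $|\langle a_r,\rho_i\rangle|>2\|\rho_i\|_2/\beta$. At most $kD=\beta m$ rows are of the first kind. By Markov's inequality, at most $\beta m$ are of the second.

View the deal as a uniform bijection from the rows to $m$ slots, of which sensor $i$ owns $M_i^c$. Put $Q=\lceil\epsilon m/2\rceil\le m/2$. Filling the slots one at a time shows that $Q$ given slots all receive rows that are bad for their owners with probability at most $(4\beta)^Q$. The probability that some $Q$ slots do so is at most
$$(em/Q)^Q(4\beta)^Q\le(e/8)^Q\le e^{-Q}.$$
We may therefore assume that fewer than $\epsilon m/2$ slots receive bad rows.

Write $b=Az_c^{[K]}+w$, so that $w_r=\langle a_r,z_{j(r)}+\rho_c\rangle+\zeta_r^c$. Deleting the badly dealt rows and the largest community errors gives
$$\frac{\sigma_{\lfloor\epsilon m\rfloor}(w)_1}{m}\le\frac2\beta\sum_i\alpha_i\|\rho_i\|_2+2\|\rho_c\|_2+\nu. \tag{7}$$
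By Proposition 3.3, $\hat z=z_c^{[K]}+v+t$, where $\|v\|_0\le s$ and $\|t\|_2$ is at most $C$ times the right side of (7). Hence
$$x_j-\hat z=(z_j^{[k]}-v)+\xi_j,\qquad \xi_j=\rho_c+\rho_j-t .$$
The vector $\xi_j$ is independent of $G$, so $\|G\xi_j\|_2\le2\sqrt{M_h}\|\xi_j\|_2$ with probability at least $1-e^{-M_h/2}$. Apply Lemma 2.1 to the $(k+s)$-sparse vector $z_j^{[k]}-v$, with error $G\xi_j+\zeta_j^h$. This yields $\|\hat x_j-x_j\|_2\le C(\|\xi_j\|_2+\nu_j)$, which proves (4).

In case (a), every $\xi_j$ vanishes. None of the events used then depends on $j$, so all sensors succeed together. □

*Proof of Theorem 3.2.* Assume the events of Lemma 2.1 and Proposition 3.3, and write $b=Az_c+w$. The vectors $z_i^{[k]}$ affect at most $k$ rows per layer, hence at most $\epsilon m/64$ rows in all. A layer maps any $\rho$ to a vector of $\ell_1$ norm at most $\sqrt B\|\rho\|_1$, and sensor $i$ has $M_i^c/B$ layers. Thus
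$$\frac{\sigma_{\lfloor\epsilon m\rfloor}(w)_1}{m}\le\frac1{\sqrt B}\sum_i\alpha_i\sigma_k(z_i)_1+\nu .$$
Proposition 3.3 gives $\hat z=z_c+v+t$, with $\|t\|_1$ bounded by the right side of (5). Since $x_j-\hat z=z_j-v-t$, we have
$$\sigma_{k+s}(x_j-\hat z)_1\le\sigma_k(z_j)_1+\|t\|_1 .$$
Lemma 2.1, applied to $x_j-\hat z$, now gives (5). □

### 3.3. Decoding the board

We first make (6) uniform in $t$. Set $\eta=1/240$.

**Lemma 3.4.** *Let $m\ge CL(K)$, and fix $\omega\in[-1,1]^m$ and a set $W$ of columns. With probability at least $1-e^{-\eta^2m/64}$ over these columns,*
$$|f_\omega(t)-\bar\omega\mu(t)|\le\eta\|t\|_{(K)}\quad\text{for all $t$ supported on $W$.}$$

*Proof.* Let $\theta=\eta/4$ and $K'=\min(|W|,\lceil K/\theta^2\rceil)$. Take a $\theta$-net of the unit sphere in each $K'$-dimensional coordinate subspace of $\mathbb R^W$. The nets have at most $e^{CL(K)}$ points in all. Put $E(t)=f_\omega(t)-\bar\omega\mu(t)$. By (6), with the stated probability, $|E|\le\theta$ and $f_{\mathbf 1}\le1+\theta$ at all these points.

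Since $f_{\mathbf 1}$ is a seminorm, $f_{\mathbf 1}(t)\le\frac{1+\theta}{1-\theta}\|t\|_2\le2\|t\|_2$ for $K'$-sparse $t$. Whenever $t-t'$ is $K'$-sparse, it follows that
$$|E(t)-E(t')|\le f_{\mathbf 1}(t-t')+\mu(t-t')\le3\|t-t'\|_2 .$$
Hence $|E(t)|\le4\theta\|t\|_2$ for $K'$-sparse $t$. For general $t$, add its blocks of length $K'$ one at a time. By (1), $|E(t)|\le4\theta\|t\|_2+3\theta\|t\|_1/\sqrt K$. □

*Proof of Proposition 3.3.* If $s\ge N$, take $v=\hat z-z$. Assume from now on that $s<N$.

*Step 1: three properties of $A$.* There are at most $(e/\epsilon)^{\epsilon m}\le e^{\eta^2m/128}$ sets $T$ of $\lfloor\epsilon m\rfloor$ rows. Apply Lemma 3.4 to their indicator vectors. Since $\epsilon\le\eta$, we obtain
$$\tfrac1m\|(At)_T\|_1\le2\eta\|t\|_{(K)}\quad\text{for all such $T$ and all $t$.} \tag{8}$$

For a set $H$ of $s$ columns, let $\omega^H$ equal $-1$ on the rows that meet $H$ and $+1$ elsewhere. At most $sD=m/16$ rows meet $H$, so the average of $\omega^H$ is at least $7/8$. Conditioning on the columns in $H$ and applying Lemma 3.4 to the others gives
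$$f_{\omega^H}(t')\ge\tfrac78\mu(t')-\eta\|t'\|_{(K)}\quad\text{for all $t'$ vanishing on $H$.} \tag{9}$$

Let $U_H$ count the rows that meet $H$ exactly once, as in the analysis of expander matrices [20]. Its mean is $sD(1-1/B)^{s-1}\ge\frac{15}{16}sD$. Each of its $sD$ independent inputs changes it by at most 2. Except with probability $e^{-m/1000}$, McDiarmid's inequality gives
$$U_H\ge\tfrac34sD. \tag{10}$$
There are at most $e^{L(s)}\le e^{CL(K)}$ sets $H$. So (8), (9) and (10) hold for all $T$ and $H$ with probability at least $1-e^{-cm}$. The rest of the proof is deterministic.

*Step 2: clipping the error.* Let $h=\hat u-z$. Let $H$ index its $s$ entries of largest magnitude, and put $\tau=\min_{n\in H}|h_n|$. Define
$$t_n=\operatorname{sign}(h_n)\min(|h_n|,\tau),\qquad v=h-t,\qquad t'=h_{H^c}.$$
Then $v$ is supported on $H$, and
$$|h_n|=|v_n|+|t_n|,\qquad\|t'\|_\infty\le\tau,\qquad\|t\|_2^2=s\tau^2+\|t'\|_2^2 .$$
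We bound $\|t\|_{(K)}$, and may assume $t\ne0$.

Put $g_r=|(Ah)_r|-|(Av)_r|$. There are three kinds of rows:

- If row $r$ misses $H$, then $g_r=|(At')_r|$.
- If it meets $H$ once, then $g_r\ge\sqrt B\tau-|(At')_r|$.
- If it meets $H$ exactly $\ell\ge2$ times, then $g_r\ge-|(At)_r|\ge-\ell\sqrt B\tau-|(At')_r|$.

The values of $\ell$ over rows of the third kind sum to $sD-U_H$. By (9) and (10),
$$\frac1m\sum_rg_r\ge f_{\omega^H}(t')+\frac{\sqrt B\tau}{m}(2U_H-sD)\ge\frac78\mu(t')+\frac{\sqrt s\,\tau}{8}-\eta\|t\|_{(K)} .$$

To bound $\mu(t')$, regard $t'$ as fixed and let $X$ be its inner product with a fresh random row. The entries of that row are independent and symmetric, with second moment 1 and fourth moment $B=16s$. Hence $\mathbb EX^2=\|t'\|_2^2$ and
$$\mathbb EX^4\le16s\tau^2\|t'\|_2^2+3\|t'\|_2^4\le16\|t'\|_2^2\|t\|_2^2 .$$
Hölder's inequality, $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$, gives $\mu(t')\ge\|t'\|_2^2/(4\|t\|_2)$. Also $\sqrt s\,\tau\ge s\tau^2/\|t\|_2$. Therefore
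$$\frac1m\sum_rg_r\ge\frac18\|t\|_2-\eta\|t\|_{(K)}. \tag{11}$$
This bound does not depend on the size of $v$.

*Step 3: comparing $\hat u$ with $z+v$.* Let $T$ index the $\lfloor\epsilon m\rfloor$ largest entries of $w$ in magnitude. The difference $|w_r-(Ah)_r|-|w_r-(Av)_r|$ is at least $g_r-2|w_r|$ for $r\notin T$. For $r\in T$, it is at least $-|(At)_r|\ge g_r-2|(At)_r|$. By (8) and (11),
$$\frac{\|b-A\hat u\|_1-\|b-A(z+v)\|_1}{m}\ge\frac18\|t\|_2-5\eta\|t\|_{(K)}-\frac{2\|w_{T^c}\|_1}{m}.$$
Similarly, $|z_n+h_n|-|z_n+v_n|$ is at least $-|t_n|$ on the support of $z^{[K]}$ and at least $|t_n|-2|z_n|$ elsewhere. Thus
$$\|\hat u\|_1-\|z+v\|_1\ge\|t\|_1-2\sqrt K\|t\|_2-2\sigma_K(z)_1 .$$
Substituting both bounds into $F(\hat u)\le F(z+v)$ gives
$$\Big(\frac1{24}-5\eta\Big)\|t\|_{(K)}\le\frac{2\|w_{T^c}\|_1}{m}+\frac{\sigma_K(z)_1}{12\sqrt K}.$$
The coefficient on the left is $1/48$, so $\hat u=z+v+t$ has the required form.

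*Step 4: truncation.* The vector $z^{[2K]}+v$ is $(2K+s)$-sparse. Hence $\|\hat u-\hat z\|_p\le\|t\|_p+\sigma_{2K}(z)_p$ for $p=1,2$. By (1), $\sigma_{2K}(z)_2\le\sigma_K(z)_1/\sqrt K$. Replacing $t$ by $t+\hat z-\hat u$ therefore changes only the constant. □

### 3.4. Variations

The matrix $A\Psi^T$ depends on the basis. If the basis is known only at decoding time, Gaussian community matrices still give exact recovery, at the price of more sharing. Let sensors $1,\dots,I$ share $y_i^c=A_ix_i$, where the $A_i$ are independent $M_c\times N$ standard Gaussian matrices. Write $\operatorname{avg}$ for the mean over $i\le I$, and solve
$$\min_{u,v_1,\dots,v_I}\ \frac{\|u\|_1}{4\sqrt K}+\operatorname{avg}\frac{\|v_i\|_1}{\sqrt k}\quad\text{s.t.}\quad A_i(u+v_i)=y_i^c\ \text{ for all } i\le I. \tag{12}$$
Broadcast $\hat z=\hat u+\hat v_1$, and run Step 3 of Algorithm 1 with $q=2k$. The program is the weighted $\ell_1$ decoder of [2], for which a null space condition appears in [9]. Our contribution is the choice of weights and the measurement count.

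**Theorem 3.5.** *Let $I\le\min(J,N)$, $M_c\ge CL(k)$, $IM_c\ge CL(K)$ and $M_h\ge CL(k)$. With probability at least $1-e^{-cM_c}-e^{-cM_h}$, this procedure recovers every noiseless sparse ensemble exactly.*

Taking $I=\min(J,N)$ allows $M_c=\mathcal O(L(k)+L(K)/J)$.

*Proof.* Put $d_i=\hat u+\hat v_i-x_i\in\ker A_i$, $h=\hat u-z_c$ and $\Delta=\operatorname{avg}\|d_i\|_2$. We show that $\Delta=0$. Then $\hat z=x_1$, and Lemma 2.1 recovers each $2k$-sparse difference $x_j-x_1$.

Let $H$ consist of the coordinates at which more than $I/4$ of $z_1,\dots,z_I$ are nonzero, so that $|H|\le4k$. Fix $n\notin H$. Moving $h(n)$ from $\hat u$ to every $\hat v_i$ preserves feasibility. By optimality, suppressing the argument $n$,
$$\tfrac14|h|\ge\operatorname{avg}\big(|z_i+d_i-h|-|z_i+d_i|\big)\ge\tfrac12|h|-2\operatorname{avg}|d_i| .$$
Thus $t=h_{H^c}$ satisfies $\|t\|_2\le8\Delta$, and $g_i=d_i-t$ satisfies $\operatorname{avg}\|g_i\|_2\le9\Delta$.

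The point $u=z_c+h_H$, $v_i=z_i-h_H$ is feasible, with sparsities at most $5K$ and $5k$. It differs from the minimizer by $(t,g_1,\dots,g_I)$. By optimality and (2),
$$\frac{\|t\|_1}{4\sqrt K}+\operatorname{avg}\frac{\|g_i\|_1}{\sqrt k}\le\frac{\sqrt5}{2}\|t\|_2+2\sqrt5\operatorname{avg}\|g_i\|_2\le50\Delta .$$
If $\Delta>0$, then $(t,g)/(208\Delta)$ belongs to $\mathcal B=\{\|t\|_{(K)}\le1,\ \operatorname{avg}\|g_i\|_{(k)}\le1\}$. Since $A_i(t+g_i)=0$, the quantity
$$Z=\sup_{(t,g)\in\mathcal B}\operatorname{avg}\Big(\sqrt{2/\pi}\,\|t+g_i\|_2-\frac{\|A_i(t+g_i)\|_1}{M_c}\Big)$$
would be at least $\sqrt{2/\pi}/208>1/300$. Note that $Z$ does not depend on the ensemble.

The process inside the supremum is centered. Symmetrization and contraction give, for independent standard Gaussian vectors $\gamma_i$,
$$\mathbb EZ\le\frac C{\sqrt{M_c}}\,\mathbb E\sup_{\mathcal B}\operatorname{avg}\langle\gamma_i,t+g_i\rangle\le\frac C{\sqrt{M_c}}\Big(\frac{\mathbb E\|\gamma_1^{[K]}\|_2}{\sqrt I}+\mathbb E\max_i\|\gamma_i^{[k]}\|_2\Big).$$
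The second step uses $\langle\gamma,u\rangle\le\|\gamma^{[q]}\|_2\|u\|_{(q)}$, which follows from (1). The function $\gamma\mapsto\|\gamma^{[q]}\|_2$ is 1-Lipschitz with mean at most $C\sqrt{L(q)}$, and $\log I\le\log N\le L(k)$. Hence
$$\mathbb EZ\le C\sqrt{L(K)/(IM_c)}+C\sqrt{L(k)/M_c}\le1/600 .$$
Finally, $Z$ is $2/\sqrt{M_c}$-Lipschitz in the entries of the matrices. So $Z\le1/300$ with probability at least $1-e^{-cM_c}$, which forces $\Delta=0$. □

## 4. LOWER BOUNDS

We now allow arbitrary matrices and decoders. Write $M_j=M_j^c+M_j^h$ and $m=\sum_iM_i^c$, and take $\alpha_i=0$ if $m=0$.

**Theorem 4.1.** *Let $K\le N/2$, and consider a one-round linear scheme with noiseless measurements. Fix a sensor $j$. Below, $c_*>0$ depends only on $C_*$.*

*(a) If (4) holds with constant $C_*$ and probability at least $3/4$ for each fixed ensemble, then*
$$M_j\ge c_*L(k),\qquad M_j+\sum_{i\ne j}M_i^c\ge c_*L(K).$$

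*(b) If one choice of matrices satisfies (5) with constant $C_*$ for all ensembles, then*
$$M_j\ge c_*L(k),\qquad M_j+\sum_{i\ne j:\ M_i^c>k}M_i^c\ge c_*L(K).$$

*Proof.* (a) Let $z_j=x$, and let all other components vanish. Only the $M_j$ measurements of sensor $j$ carry information, and they recover $x$ with error at most $2C_*\sigma_k(x)_2$. Fact 2.2 gives the first bound. Taking $z_c=x$ and all innovations zero gives the second.

(b) Let $z_c=x$. Consider a sensor $i\ne j$ whose community matrix $\Phi_i$ has at most $k$ rows. At most $k$ columns span the range of $\Phi_i$, so some $k$-sparse $z_i$ satisfies $\Phi_i(x+z_i)=0$. Choose these innovations, and set the remaining ones to zero. Sensor $j$ then recovers $x$ with $\ell_1$ error at most $C_*\sigma_K(x)_1$, using only the measurements counted in the second bound. That bound follows from Fact 2.2.

If $\alpha_j\le\sqrt{k/K}$, the first bound follows as in (a). Otherwise $m\le\sqrt{K/k}\,M_j$, and the second bound gives
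$$M_j\ge\tfrac12c_*\sqrt{kK}\log(eN/K)\ge\tfrac14c_*L(k).$$
The last step uses $\log(eN/k)\le(1+\log(K/k))\log(eN/K)$ and $1+\log y\le2\sqrt y$. Decreasing $c_*$ completes the proof. □

In both cases, a scheme that serves every sensor needs $\max_jM_j=\Omega(L(k)+L(K)/J)$, which Algorithm 1 attains. Suppose also that some sensor takes fewer than $c_*L(K)/2$ measurements. Then the sum in the second bound is at least $c_*L(K)/2$, and so
$$\max_iM_i^c=\Omega\big(1+L(K)/J\big)\ \text{ in case (a)},\qquad \max_iM_i^c=\Omega\big(k+L(K)/J\big)\ \text{ in case (b)}.$$
These are the rates of Theorems 3.1 and 3.2.

## 5. DISCUSSION

The upper bounds allow $K=N$, so they cover the model JSM-3, in which the common component is not sparse. This extension was proposed without analysis in [1]. Since $L(N)=N$, a total of $\mathcal O(N)$ community measurements and $\mathcal O(L(k))$ hold measurements per sensor give exact recovery of noiseless ensembles with $k$-sparse innovations.

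Several questions remain. Our constants are far too large to predict performance at practical sizes, and we report no experiments. We have not shown that the factor $\sqrt{K/k}$ in (5) is necessary, and Theorem 3.5 is proved only for noiseless sparse ensembles. The lower bounds concern stable recovery from shared linear measurements in one round. Interactive protocols and communication measured in bits would need a separate analysis.
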